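# When Nested Bayesian Risk Compounds: A Sharp Criterion for Bayesian Risk Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian risk Markov decision process (BR-MDP) applies a risk measure to the posterior at every stage, and is intended to be less conservative than a robust MDP. We determine exactly when this repeated application stays under control. Suppose there are $K$ parameter values, and let $\psi(p)$ be the risk of a unit loss of probability $p$. With exogenous observations, events of small Bayes probability have small nested risk, uniformly over models and horizons, if and only if $\int_0^1\psi(p)\,dp/p<\infty$. When observations may depend on the state and action, exactly one more condition is needed: $\psi(1-1/K)<1$. If the criterion fails, the optimal policy can be almost maximally costly under every parameter value, although another policy is almost free under every one. Conditional value-at-risk (CVaR) passes at every level $\alpha<1$ in the first setting, and only for $\alpha<1/K$ in the second. Kullback–Leibler balls fail at every positive radius. Under the criterion, one finite belief set gives certified bounds for all discount factors. For CVaR with $K>1/\alpha+2$ in the second setting, approximating the long-run value is undecidable.

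## 1 Introduction

Robust Markov decision processes protect against unknown parameters by planning for the worst case, often at a high price. Lin, Ren, and Zhou (2022) introduced the BR-MDP as a milder, time-consistent alternative. At each stage the agent applies a risk measure to its posterior, and the recursion accounts for future posterior updates. Lin and Zhou (2025) extended the formulation to an infinite horizon and proposed solving it on a finite set of beliefs.

Nested risk measures, however, compound. For an ordinary stochastic process, iterating CVaR $T$ times can multiply a probability by $(1-\alpha)^{-T}$. One hopes that learning prevents this in a BR-MDP, but posterior consistency does not show that it does. The nested value is an expectation against an adversary who reweights the parameters at every stage, and who can use this freedom to keep the posterior undecided. So it is unclear whether an infinite-horizon BR-MDP avoids the conservativeness that it was designed to remove.

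We settle this question for finite parameter spaces. Our contributions are as follows.

1. We prove a dichotomy for all law-invariant coherent risk measures. Under an explicit criterion, nested risk is dominated by a static distortion of the Bayes law and is equicontinuous in the prior, uniformly over models and horizons. Otherwise both properties fail as badly as possible. The consequences for optimal decisions extend to convex risk measures.
2. Under the criterion, we construct a finite state controller with two-sided error bounds whose size does not depend on the discount factor.
3. We show that the threshold for CVaR also separates computable from uncomputable problems, up to three values of $K$.

Section 2 gives background and Section 3 states the results. Section 4 contains the examples that prove necessity, and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Background

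### 2.1 Related Literature

BR-MDPs were proposed as a middle ground between Bayes-adaptive MDPs (Duff 2002) and robust or distributionally robust MDPs (Iyengar 2005; Xu and Mannor 2010). Lin, Ren, and Zhou (2022) bound nested CVaR from below by a non-nested objective, and suggest Kullback–Leibler (KL) balls as an alternative to CVaR. Our bounds go in the other direction and separate these two choices. Ma, Chen, and Xu (2024) study a composite extension and its convergence as data accumulate. Benyamine et al. (2026) characterize the risk measures that permit dynamic programming without augmenting the state.

Iancu, Petrik, and Subramanian (2015) compare nested and static risk on a given finite scenario tree, and Gagne and Dayan (2021) illustrate the conservativeness of nested CVaR. We seek a comparison that is uniform in the horizon, which becomes possible because the risk measure acts only on the parameter.

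Related recursions appear in economics (Hansen and Sargent 2007; Klibanoff, Marinacci, and Mukerji 2009). Work on fading ambiguity (Epstein and Schneider 2007; Marinacci and Massari 2019) and incomplete learning (Battigalli et al. 2019) follows beliefs under the law that generates the data. We must follow them under the adversary's law.

The algorithm of Lin and Zhou (2025) derives its lower bound from concavity of the value in the belief. Example 4.3 shows that both the concavity and that bound can fail, so we use equicontinuity instead. Discarding negligible hypotheses and counting informative transitions are familiar devices for risk-neutral multiple-environment MDPs (Chatterjee et al. 2025). Undecidability of approximation is classical for partially observable MDPs (Madani, Hanks, and Condon 2003), where the hidden state can change.

Our proofs use Hellinger processes (Jacod and Shiryaev 2003) and a restart argument of the kind used for exponential martingales (Kazamaki 1994). The main new ingredient is the change of measure in Proposition A.4.

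### 2.2 Preliminary: Bayesian Risk MDPs

The state, action and observation spaces are finite, and $\Theta=\{1,\dots,K\}$ with $K\ge2$. We call the parameter values *hypotheses*. Under hypothesis $i$, the observation $\xi$ has law $f_i(\cdot\mid s,a)$. The next state is $s'=g(s,a,\xi)$ and the cost is $C(s,a,\xi)\in[0,1]$.

We call the class of all such models *controlled*. A model is *exogenous* if $f_i$ does not depend on $(s,a)$, as in the formulation of Lin and Zhou (2025). The normalized optimal value solves

$$v_\gamma(s,\mu)=\min_a\ \rho_\mu\,\mathbb E_\theta\big[(1-\gamma)C(s,a,\xi)+\gamma v_\gamma(s',\mu')\big],\tag{1}$$

where $\mu'$ is the Bayes update of $\mu$. We write $v^\pi_\gamma$ for the value of a deterministic history-dependent policy $\pi$. The risk-neutral counterparts are $\bar v_\gamma$ and $\bar v_\gamma^\pi$.

A policy, an initial state and a finite horizon $T$ determine an *experiment*: for $0\le t<T$, laws $f_{t,1},\dots,f_{t,K}$ for $\xi_t$ that may depend on $\xi_0,\dots,\xi_{t-1}$. In the exogenous class $f_{t,i}=f_i$. Every experiment comes from a model whose state records the observations. Both classes are closed under conditioning on a history.

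Let $P_i$ be the path law under hypothesis $i$, let $P_\mu=\sum_i\mu(i)P_i$, and let $\mu_t$ be the posterior before $\xi_t$ is observed. For a probability vector $q$, put $f_{t,q}=\sum_iq(i)f_{t,i}$.

### 2.3 Preliminary: Risk Measure

Let $\rho$ be a law-invariant coherent risk measure on the bounded random variables of a standard atomless space. For $Z\in\mathbb R^K$, let $\rho_\mu(Z)$ be the risk of $Z(\theta)$ when $\theta\sim\mu$. Then

$$\rho_\mu(Z)=\max_{q\in\mathcal U(\mu)}q\cdot Z$$

for a compact convex set $\mathcal U(\mu)$ of probability vectors $q\ll\mu$. For an event $A$ of probability $p$, define

$$\psi(p)=\rho(\mathbf 1_A),\qquad \underline\psi(p)=1-\psi(1-p).$$

Both functions are nondecreasing. For $\mathrm{CVaR}_\alpha$, the set $\mathcal U(\mu)$ consists of the probability vectors $q\le\mu/(1-\alpha)$. In particular, any set of hypotheses of mass at most $\alpha$ can be given weight zero.

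A *selection* chooses $q_t\in\mathcal U(\mu_t)$ after every history. We identify it with the path law $Q$ under which $\xi_t\sim f_{t,q_t}$. By backward induction, the nested risk of a path functional $X$ is

$$\mathcal R_\mu(X)=\max_Q\mathbb E_QX.$$

Thus $v^\pi_\gamma=\lim_T\mathcal R_\mu\big((1-\gamma)\sum_{t<T}\gamma^tC_t\big)$.

## 3 Analysis and Algorithm

### 3.1 The Dichotomy

Fix $K$, $\rho$ and one of the two classes. Define

$$G(p)=\sup\{\mathcal R_\mu(\mathbf 1_E):P_\mu(E)\le p\},$$

$$\omega(\delta)=\sup\{|\mathcal R_\mu(X)-\mathcal R_{\mu'}(X)|:0\le X\le1,\ \mathrm{TV}(\mu,\mu')\le\delta\}.$$

The suprema range over all priors and all experiments in the class, of every horizon.

**Definition 3.1.** The measure $\rho$ is *admissible for the exogenous class* if

$$\int_0^1\frac{\psi(p)}p\,dp<\infty.\tag{D}$$

It is *admissible for the controlled class* if it also satisfies

$$\psi(1-1/K)<1.\tag{L}$$

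Condition (D) limits the total weight that a fading hypothesis can receive. Condition (L) says that the most likely hypothesis can never be ignored.

**Theorem 3.2 (Dichotomy).**

(i) If $\rho$ is admissible, then $G(p)\to0$ as $p\to0$ and $\omega(\delta)\to0$ as $\delta\to0$.

(ii) Otherwise, for every $\epsilon>0$ there are an experiment in the class, an event $E$, and priors with $\mathrm{TV}(\mu,\mu')\le\epsilon$, such that

$$\max_iP_i(E)\le\epsilon,\qquad\mathcal R_\mu(\mathbf 1_E)\ge1-\epsilon,\qquad\mathcal R_{\mu'}(\mathbf 1_E)\le\epsilon.$$

In particular, $G=\omega=1$ on $(0,1]$.

Part (i) assumes no identifiability, separation or positivity of the likelihoods, and no ergodicity. The theorem has the following meaning for decisions.

**Corollary 3.3.** If $\rho$ is admissible, then for every model in the class and every $\gamma<1$,

$$\bar v_\gamma\le v_\gamma\le\sqrt{\bar v_\gamma}+G\big(\sqrt{\bar v_\gamma}\big).$$

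Otherwise, for every $\epsilon\in(0,1/2)$, there are a model in the class and a prior with the following property for all $\gamma$ near 1. One policy has expected normalized cost at most $\epsilon$ under every hypothesis. Every BR-MDP optimal policy has normalized cost $1-\epsilon$ under every hypothesis.

The same alternative holds for a law-invariant convex $\rho$ with $\rho(0)=0$. In that case $v_\gamma$ denotes $1-\gamma$ times the optimal nested total cost, and admissibility and $G$ refer to the coherent measure $\rho^\infty(Z)=\lim_{u\to\infty}\rho(uZ)/u$.

For CVaR and its mixtures with the mean, the moduli are power functions.

**Theorem 3.4 (Rates).** Suppose $\rho$ is admissible and $\psi(p)\le\lambda p$ for all $p$. Then there is $\beta\in(0,1/2]$, depending only on $K$ and $\psi$, such that

$$G(p)\le3p^\beta,\qquad\omega(\delta)=O(\delta^{\beta/5}),\qquad\bar v_\gamma\le v_\gamma\le3\bar v_\gamma^{\,\beta}.$$

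(a) In the exogenous class one can take $\ln(1/\beta)=O(K^5\ln^3(K\lambda))$.

(b) If also $\underline\psi(p)\ge cp$ with $c>0$, one can take $1/\beta=8\ln(2\lambda)K^{\lambda^2/c}$ in either class.

(c) Dependence on $K$ is necessary. For $\mathrm{CVaR}_\alpha$ with $0<\alpha<1$ in the exogenous class, $G(p)=1$ whenever $p>(1-\alpha)^{K-1}$.

For divergence balls, (D) does not depend on the radius.

**Proposition 3.5.** Let $\phi:[0,\infty)\to[0,\infty]$ be convex and finite on $(0,\infty)$, with $\phi(1)=0$. For $r>0$, let

$$\rho(Z)=\sup\{\mathbb E[wZ]:w\ge0,\ \mathbb Ew=1,\ \mathbb E\phi(w)\le r\}.$$

Then (D) holds if and only if $\int^\infty dx/\phi(x)$ converges at infinity.

The table lists the admissible cases. For the $\chi^2$ ball it uses $\psi(p)=\min\{1,p+\sqrt{rp(1-p)}\}$.

| Risk measure | Exogenous | Controlled |
|---|---|---|
| $\mathrm{CVaR}_\alpha$, $\alpha<1$ | always | $\alpha<1/K$ |
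| $c\,\mathbb E+(1-c)\mathrm{CVaR}_\alpha$, $0<c\le1$, $\alpha<1$ | always | always |
| $\chi^2$ ball of radius $r$ | always | $r<1/(K-1)$ |
| KL ball of radius $r>0$ | never | never |

### 3.2 One Belief Set for All Discount Factors

Let $H(f,f')=1-\sum_x\sqrt{f(x)f'(x)}$ be the squared Hellinger distance. Let $h$ be the least positive value of $H(f_i(\cdot\mid s,a),f_j(\cdot\mid s,a))$, or 1 if there is none.

**Algorithm 1.** The inputs are a prior $\mu$, a threshold $\delta\in(0,1)$, an integer $n\ge1$, and a base $b>1$ with $b^n\le2$.

1. To *round* a nonzero vector of weights, divide it by its largest entry, round each positive entry down to a power of $1/b$, and set the entries below $\delta$ to zero.
2. A node is either a terminal node $\bot$ or a pair $z=(w,k)$, with $w$ a rounded vector and $0\le k<n$. Its belief $\hat\mu_z$ is $w$ normalized. Start at $z_0=(\mathrm{round}(\mu),0)$.
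3. Call $(s,a)$ *informative* at $z$ if the laws $f_i(\cdot\mid s,a)$ with $w_i>0$ are not all equal. An uninformative step leaves $z$ unchanged. An informative step multiplies $w$ by the observed likelihoods, rounds the result, and increments $k$. It goes to $\bot$ instead if the product vanishes or $k+1=n$.
4. Solve (1) on the finitely many pairs $(s,z)$, using $\rho_{\hat\mu_z}$ and value zero at $\bot$. Return the solution $\hat v_\gamma$ and a greedy controller $\hat\pi$, which acts arbitrarily after reaching $\bot$.

**Theorem 3.6.** For every $\gamma<1$,

$$\hat v_\gamma(s,z_0)-\epsilon\le v_\gamma(s,\mu)\le v_\gamma^{\hat\pi}(s,\mu)\le\hat v_\gamma(s,z_0)+\epsilon,$$

where

$$\epsilon=n\,\omega(b-1)+K\omega(K\delta)+G\Big(2K\delta+\frac{K\sqrt{2/\delta}}{nh}\Big).\tag{2}$$

If $\rho$ is admissible, any accuracy $\epsilon>0$ is attained with a number of nodes that depends only on $K,\psi,\epsilon$ and $h$. Under the hypotheses of Theorem 3.4, with $K$ and $\rho$ fixed, this number is polynomial in $1/(\epsilon h)$.

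### 3.3 The Threshold for Computability

**Theorem 3.7.** Let $\rho=\mathrm{CVaR}_\alpha$ with rational $\alpha\in(0,1)$, and consider models and priors with rational data.

(i) For exogenous models with any $K$, and for controlled models with $K<1/\alpha$, the limit $\lim_{\gamma\uparrow1}v_\gamma$ exists and can be computed to any accuracy.

(ii) Fix $K>1/\alpha+2$ and $\epsilon\in(0,1/2)$. No algorithm distinguishes controlled models with $\limsup_{\gamma\uparrow1}v_\gamma\le\epsilon$ from those with $v_\gamma\ge1-\epsilon$ for all $\gamma$. This holds with two actions and two observations.

For every $\alpha>1/2$, four hypotheses suffice in (ii).

## 4 Examples

The first two examples prove Theorem 3.2(ii). We may assume $\epsilon<1$.

**Example 4.1 (Failure of (D)).** Under hypothesis 1, an alarm rings with probability $1/2$ at each stage. Under the others it never rings. This experiment is exogenous. Take $\mu=(p,1-p,0,\dots)$ with $p=\epsilon/2$, and let $\mu'$ be concentrated on hypothesis 2.

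Choose $n$ with $2^{-n}\le\epsilon$, and let $E$ be the event that the first alarm occurs in $[n,T)$. Then $\max_iP_i(E)\le\epsilon$ and $\mathcal R_{\mu'}(\mathbf 1_E)=0$.

Starting from $\mu$, select $q_t=\mu_t$ for $t<n$ and $q_t(1)=\psi(\mu_t(1))$ afterwards. Lemma A.1 allows both choices. After $t$ silent stages, $\mu_t(1)\ge p2^{-t}$. Hence

$$Q(E)\ge(1-p)\Big(1-\exp\Big[-\frac12\sum_{t=n}^{T-1}\psi(p2^{-t})\Big]\Big).$$

The series diverges when (D) fails, so $Q(E)\ge1-\epsilon$ for large $T$.

**Example 4.2 (Failure of (L)).** Suppose (D) holds and (L) fails. Then $\underline\psi$ is continuous by Lemma A.1, and its largest zero $\bar p$ lies in $[1/K,1)$. Let $\mu(1)=\bar p$ and divide the remaining mass equally, so that every entry is at most $\bar p$. Obtain $\mu'$ by moving a small mass $\delta\in(0,\epsilon]$ to hypothesis 1, and put $c=\underline\psi(\bar p+\delta)>0$.

Probe the hypotheses in the order $1,\dots,K$, repeatedly. A probe of $i$ succeeds with probability $\kappa$ if $\theta=i$, and never otherwise. Let $E$ be the event that $n=\lceil\ln(1/\epsilon)/(c\kappa)\rceil$ cycles pass without success. Then $P_i(E)=(1-\kappa)^n\le\epsilon$.

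An unsuccessful cycle restores the prior. From $\mu'$, the first probe of each cycle succeeds with probability at least $c\kappa$ under every selection. Hence $\mathcal R_{\mu'}(\mathbf 1_E)\le\epsilon$.

From $\mu$, every posterior mass stays at most $\bar p/(1-\kappa)$ until the first success. Giving each probed hypothesis its least possible weight yields

$$Q(E)\ge1-nK\kappa\,\underline\psi\big(\bar p/(1-\kappa)\big)\longrightarrow1\qquad(\kappa\to0).$$

This is a dynamic form of the lottery paradox (Kyburg 1961): each hypothesis can be dismissed in turn, although one of them is true.

**Example 4.3 (Failure of concavity).** Use the likelihoods of Example 4.1 with $K=2$ and $\mathrm{CVaR}_{1/2}$. Let the state record the first three observations, and charge a unit cost exactly when the first alarm is the third observation.

For $p=\mu(1)\le1/2$, the adversary can silence the first two stages. The unnormalized value is then $\gamma^2p/(4-3p)$, which is strictly convex in $p$. At $p=1/2$ it equals $\gamma^2/5$.

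On the belief set $\{0,1/2,1\}$, the interpolation of Lin and Zhou (2025) represents the posterior $1/3$ with weight $2/3$ on $1/2$. It returns $\gamma^2(2/3)^2/2=2\gamma^2/9$, which exceeds the true value.

## 5 Conclusion

Whether learning keeps nested risk from compounding depends only on the risk of Bernoulli losses, through (D) and (L). CVaR meets the criterion when observations are exogenous. When they are controlled, mixing CVaR with the expectation restores it for every $K$. KL balls meet it in neither setting.

The bounds are uniform in the horizon but deteriorate quickly with $K$. We do not know whether $1/\beta$ can be polynomial in $K$ for exogenous CVaR. Computability in the range $1/\alpha\le K\le1/\alpha+2$ also remains open.

## Appendix: Technical Proof

### A.1 Basic Estimates

For a nondecreasing $\chi:[0,1]\to[0,1]$ with $\chi(0)=0$, put $J(\chi)=\sum_{k\ge0}\chi(4^{-k})$. We write $\mathbb E_j$ and $\mathbb E_\mu$ for expectations under $P_j$ and $P_\mu$. We repeatedly use the maximal inequality $P(\max_tY_t\ge y)\le Y_0/y$ for nonnegative supermartingales.

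**Lemma A.1.**

(a) $\mu\in\mathcal U(\mu)$, and $\psi(p)\ge p$.

(b) The range of $q(i)$ over $\mathcal U(\mu)$ is $[\underline\psi(\mu(i)),\psi(\mu(i))]$.

(c) For each $q\in\mathcal U(\mu)$ there is $q'\in\mathcal U(\mu')$ with $\mathrm{TV}(q,q')\le\psi(\mathrm{TV}(\mu,\mu'))$.

(d) Under (D), $\psi$ is continuous, $J(\psi)<\infty$, and $J(\min\{\psi,\epsilon\})\to0$ as $\epsilon\to0$.

*Proof.* Part (a) is the standard fact that a normalized law-invariant convex risk measure on an atomless space dominates the expectation (Jouini, Schachermayer, and Touzi 2006; Föllmer and Schied 2016, Section 4.5). For (b), apply $\rho_\mu$ to the indicators of $\{i\}$ and its complement.

For (c), couple $\theta\sim\mu$ and $\theta'\sim\mu'$ maximally. If $Z\in[0,1]^K$, then $Z(\theta)\le Z(\theta')+\mathbf 1\{\theta\ne\theta'\}$. Subadditivity gives

$$\max_{Z\in[0,1]^K}\ \min_{q'\in\mathcal U(\mu')}(q-q')\cdot Z\le\psi(\mathrm{TV}(\mu,\mu')),$$

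and the minimax theorem proves (c).

By monotonicity, (D) is equivalent to $J(\psi)<\infty$, and it implies $\psi(0+)=0$. Since $\psi$ is subadditive, it is then continuous. The last assertion follows by dominated convergence. ∎

**Lemma A.2.**

(a) For every $j$, we have $H(f_q,f_j)\le\sum_iq(i)H(f_i,f_j)$ and $H(f_q,f_{q'})\le2\sum_i|q(i)-q'(i)|H(f_i,f_j)$.

(b) If two laws satisfy $r\le Mf$, then $\mathrm{KL}(r\|f)\le2(2+\ln M)H(r,f)$.

(c) For any laws $R,Q$ and event $E$, we have $R(E)\ln(1/Q(E))\le\mathrm{KL}(R\|Q)+\ln2$.

(d) Let path laws $Q,Q'$ have one-step kernels $Q_t,Q_t'$. For $\eta>0$,

$$\mathrm{TV}(Q,Q')\le Q'\Big(\sum_tH(Q_t,Q_t')>\eta\Big)+3\sqrt\eta.$$

*Proof.* Part (a) follows from joint convexity of $H$. For its second inequality, couple $q,q'$ maximally and use $H(f_i,f_k)\le2H(f_i,f_j)+2H(f_k,f_j)$.

Part (b) is due to Birgé and Massart (1998). It follows by summing the inequality $u\ln u-u+1\le(2+\ln^+u)(\sqrt u-1)^2$ at $u=r/f$ against $f$. Part (c) is data processing for the indicator of $E$.

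For (d), let $\sigma$ be the first $t$ with $\sum_{u\le t}H(Q_u,Q_u')>\eta$. Whether $\sigma=t$ is known before $\xi_t$ is drawn. Let $Q''$ use the kernels of $Q$ before $\sigma$ and those of $Q'$ from $\sigma$ on. Backward induction, using $(1-x)(1-y)\ge1-x-y$, gives $H(Q'',Q')\le\eta$. Hence $\mathrm{TV}(Q'',Q')\le\sqrt{2\eta}$. Moreover,

$$\mathrm{TV}(Q,Q'')\le Q''(\sigma<T)\le Q'(\sigma<T)+\sqrt{2\eta}.$$

Add the two bounds. ∎

**Lemma A.3.** In any experiment, if $\mu(j)>0$, then

$$\mathbb E_j\sum_t\sum_i\chi(\mu_t(i))H(f_{t,i},f_{t,j})\le KJ(\chi)\Big(7+2\ln\frac1{\mu(j)}\Big).$$

The average of the right side over $j\sim\mu$ is at most $\Gamma J(\chi)$, where $\Gamma=K(7+2\ln K)$.

*Proof.* Fix $i$, and put $x_t=\mu_t(i)/\mu_t(j)$ and $H_t=H(f_{t,i},f_{t,j})$. Under $P_j$, the process $x_t$ is a supermartingale, and $\sqrt{x_{t+1}}$ has conditional mean $\sqrt{x_t}(1-H_t)$. So for every stopping time $\tau$,

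$$\mathbb E_j\Big[\sum_{t\ge\tau}\sqrt{x_t}H_t\,\Big|\,\mathcal F_\tau\Big]\le\sqrt{x_\tau}.\tag{3}$$

Applying (3) at the first visit to $(u/4,u]$ gives

$$\mathbb E_j\sum_t\mathbf 1\{u/4<x_t\le u\}H_t\le2\min\{1,4x_0/u\}.$$

Since $\mu_t(i)\le x_t$, the intervals with $u=4^{-k}$, $k\ge0$, contribute at most $2J(\chi)$. Those with $u=4^{m+1}$, $m\ge0$, contribute at most

$$2\chi(1)\sum_{m\ge0}\min\{1,x_04^{-m}\}\le2J(\chi)\Big(\frac73+\ln\frac1{\mu(j)}\Big).$$

Sum over $i$. The last claim holds because the entropy of $\mu$ is at most $\ln K$. ∎

### A.2 The Change of Measure

For a selection $Q$, define

$$W_t=\prod_{u<t}\frac{f_{u,q_u}(\xi_u)}{f_{u,\mu_u}(\xi_u)},\qquad W^*=\max_{t\le T}W_t.$$

This is the density process of $Q$ with respect to $P_\mu$, so it is a $P_\mu$-martingale. We need to control it under $Q$.

**Proposition A.4.** If $\rho$ is admissible, there are $M_0\ge2$ and $p_*\in(0,1/2]$, depending only on $K$ and $\psi$, such that $Q(W^*\le M_0)\ge p_*$ for every experiment in the class, every prior and every selection.

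*Proof.* By Lemma A.2(c), it suffices to construct a path law $R$ with $\mathrm{KL}(R\|Q)$ bounded above and $R(W^*\le M_0)$ bounded away from zero.

**Controlled class.** By (L) and continuity, there is $p_0\in(0,1/K)$ with $c=\underline\psi(p_0)>0$. Choose $j$ with $\mu(j)\ge1/K$, and let $\sigma$ be the first time that $\mu_t(j)<p_0$. Let $R$ use $f_{t,j}$ before $\sigma$ and $f_{t,q_t}$ from $\sigma$ on.

Before $\sigma$ we have $f_{t,j}\le f_{t,q_t}/c$. Lemmas A.1(b), A.2(a,b) and A.3 give

$$\mathrm{KL}(R\|Q)\le2\big(2+\ln(1/c)\big)\Gamma J(\psi).$$

The process $1/\mu_t(j)$ is a $P_j$-supermartingale, so $P_j(\sigma<T)\le Kp_0$. Since $P_j\le KP_\mu$, we also have $P_j(W^*>M_0)\le K/M_0$. Taking $M_0=2K/(1-Kp_0)$ gives $R(W^*\le M_0)\ge(1-Kp_0)/2$.

**Exogenous class.** Now the selection may give any particular hypothesis weight zero. We therefore imitate a hypothesis only on the symbols where all surviving hypotheses have comparable likelihoods.

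*Step 1: plausible and surviving hypotheses.* Choose $\delta\in(0,1/K]$ with $K\psi(\delta)\le1/2$, and set

$$\Lambda=\delta^{-K^2},\qquad\eta=\frac{\delta}{4K\Lambda}.$$

Define the plausible and surviving sets

$$I_t=\{i:\mu_t(i)\ge\delta\},\qquad B_t=\{i:\mu_u(i)>\eta\text{ for all }u\le t\}.$$

Then $q_t(I_t)\ge1/2$. The mixture $\tilde f_t=\sum_{i\in I_t}q_t(i)f_i/q_t(I_t)$ therefore satisfies

$$\tilde f_t\le2f_{q_t},\qquad\tilde f_t\le f_{\mu_t}/\delta.\tag{4}$$

Let $\sigma$ be the first $t<T$ with $I_t\not\subseteq B_t$, or $T$ if there is none. For $t<\sigma$, call a symbol *decisive* if it lies in

$$N_t=\Big\{x:\min_{i\in B_t}f_i(x)<\eta^2\max_{i\in B_t}f_i(x)\Big\}.$$

Suppose $\xi_t$ is decisive, with minimizer $i$ and maximizer $k$. Since $\mu_t(k)>\eta$,

$$\mu_{t+1}(i)\le\frac{\mu_{t+1}(i)}{\mu_{t+1}(k)}<\eta.$$

So the surviving set shrinks. As $N_t$ is empty when $|B_t|=1$, at most $K-1$ decisive symbols occur before $\sigma$.

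*Step 2: phases.* A new phase starts at time $t<\sigma$ in any of three cases:

- $t=0$;
- $B_t\ne B_{t-1}$;
- some $i\in I_t$ has $f_i(N_t)<f_{j_{t-1}}(N_t)$.

At the start of a phase, choose $j_t$ to minimize $f_i(N_t)$ over $i\in I_t$. At other times keep $j_t=j_{t-1}$. For all $t<\sigma$ we then have

$$j_t\in B_t,\qquad f_{j_t}(N_t)\le\tilde f_t(N_t).\tag{5}$$

While $B_t$ is constant, so are the numbers $f_i(N_t)$. This is the only use of exogeneity. Each new phase in such a period strictly lowers $f_{j_t}(N_t)$, so the period contains at most $|B_t|$ phases. In total there are at most $K(K+1)/2$ phases.

For $t<\sigma$, define the probability law

$$r_t(x)=\begin{cases}f_{j_t}(x),&x\notin N_t,\\[2pt]\tilde f_t(x)\,f_{j_t}(N_t)/\tilde f_t(N_t),&x\in N_t,\end{cases}$$

with $0/0=0$. For $t\ge\sigma$, put $r_t=f_{q_t}$. Let $R$ have these kernels.

*Step 3: comparison with $Q$.* Let $t<\sigma$. Off $N_t$, we have $r_t\le\eta^{-2}\tilde f_t$, because $I_t\cup\{j_t\}\subseteq B_t$. On $N_t$, (5) gives $r_t\le\tilde f_t$. By (4), $r_t\le2\eta^{-2}f_{q_t}$. Also, since $H(r_t,f_{j_t})\le r_t(N_t)$,

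$$H(r_t,f_{q_t})\le2H(f_{j_t},f_{q_t})+2r_t(N_t).$$

By Step 1, $\mathbb E_R\sum_{t<\sigma}r_t(N_t)\le K$.

Now condition on the history at the start of a phase with index $j$. The posterior mass of $j$ is then at least $\delta$. A continuation along which this phase is still running contains no decisive symbol, so it has the same conditional probability under $R$ and $P_j$. By Lemmas A.2(a) and A.3, the expected sum of $H(f_j,f_{q_t})$ over the phase is at most $KJ(\psi)(7+2\ln(1/\delta))$.

Summing over phases and applying Lemma A.2(b) gives

$$\mathrm{KL}(R\|Q)\le D:=4\big(2+\ln(2\eta^{-2})\big)\Big(K^3J(\psi)\big(7+2\ln(1/\delta)\big)+K\Big).\tag{6}$$

*Step 4: comparison with $P_\mu$.* Split the observations before $\sigma$ into the single decisive symbols and, for each phase, the block of its nondecisive symbols. There are at most $K(K+1)/2+K-1\le K^2$ pieces.

The conditional $P_\mu$-probability of each piece is at least $\delta$ times its conditional $R$-probability. For a block, this holds because $j$ has posterior mass at least $\delta$ when the block begins. For a decisive symbol, it follows from (4) and (5). Hence $R\le\Lambda P_\mu$ on $\mathcal F_\sigma$.

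Each $\mu_t(i)$ is a $P_\mu$-martingale. On $\{\sigma<T\}$, one of them rises from at most $\eta$ to at least $\delta$. Therefore

$$P_\mu(\sigma<T)\le\frac{K\eta}\delta=\frac1{4\Lambda},\qquad P_\mu\Big(\max_{t\le\sigma}W_t>4\Lambda\Big)\le\frac1{4\Lambda}.$$

It follows that $R(W^*\le4\Lambda)\ge1/2$. The proposition holds with $M_0=4\Lambda$ and $p_*=e^{-2D}/4$. ∎

### A.3 Proof of Theorem 3.2(i)

**Large jumps of $W$.** Fix $M\ge8$ and put

$$O_t=\{x:f_{t,q_t}(x)>Mf_{t,\mu_t}(x)\},\qquad\chi_M=\min\{\psi,K\psi(8/M)\}.$$

Let $q_t'=\min\{q_t,M\mu_t/8\}+c_t\mu_t$, where $c_t\in[0,1]$ is the mass removed by the truncation. Only coordinates with $\mu_t(i)<8/M$ are truncated, so $c_t\le K\psi(8/M)$. Lemma A.1(a,b) then gives $|q_t(i)-q_t'(i)|\le\chi_M(\mu_t(i))$.

On $O_t$ we have $f_{t,q_t'}\le(M/4)f_{t,\mu_t}\le f_{t,q_t}/4$. Hence $f_{t,q_t}(O_t)\le8H(f_{t,q_t},f_{t,q_t'})$.

Let $\tau$ be the first time that $W_t>M_0$. Since $W_t\le M_0$ before $\tau$, Lemmas A.2(a) and A.3 give

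$$Q(\xi_t\in O_t\text{ for some }t<\tau)\le M_0\,\mathbb E_\mu\sum_tf_{t,q_t}(O_t)\le16M_0\Gamma J(\chi_M)=:e(M).$$

By Lemma A.1(d), $e(M)\to0$ as $M\to\infty$.

**The modulus $G$.** Let $u_n$ be the supremum of $Q(W^*>(MM_0)^n)$ over all experiments in the class, priors and selections. By Proposition A.4, $Q(\tau\le T)\le1-p_*$. Unless a large jump has occurred, $W_\tau\le MM_0$. The continuation after $\tau$ is again a selection in the class, with prior $\mu_\tau$. Thus

$$u_n\le e(M)+(1-p_*)u_{n-1}.$$

Splitting an event according to whether $W^*\le(MM_0)^n$, we obtain

$$G(p)\le(MM_0)^np+(1-p_*)^n+e(M)/p_*.\tag{7}$$

Let $p\to0$, and then let $n,M\to\infty$.

**The modulus $\omega$.** Let $\mathrm{TV}(\mu,\mu')\le\delta$ with $0<\delta<1$, and let $Q$ be a selection from $\mu$. Construct a selection $Q'$ from $\mu'$ by applying Lemma A.1(c) wherever both posteriors are defined. If only $\mu_t'$ is defined, take $q_t'=\mu_t'$. Kernels on null histories are arbitrary.

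Let $L_t(i)$ be the likelihood of the first $t$ observations under $i$. The process

$$Y_t=\frac{\sum_i|\mu(i)-\mu'(i)|L_t(i)}{\sum_i\mu'(i)L_t(i)}$$

is a $P_{\mu'}$-supermartingale with $Y_0\le2\delta$. When $Y_t<1$, both posteriors are defined and $\mathrm{TV}(\mu_t,\mu_t')\le Y_t$.

Put $\chi=\min\{\psi,\psi(\sqrt\delta)\}$. Outside an event of $P_{\mu'}$-probability at most $2\sqrt\delta$, we have $\max_tY_t\le\sqrt\delta$. There Lemma A.1(b,c) gives

$$|q_t(i)-q_t'(i)|\le\chi(\mu_t(i))+\chi(\mu_t'(i)).$$

On the same event, for every $j$,

$$S:=\sum_tH(f_{t,q_t},f_{t,q_t'})\le S_j:=2\sum_{t,i}\big[\chi(\mu_t(i))+\chi(\mu_t'(i))\big]H(f_{t,i},f_{t,j}).$$

The vector $\nu=\min\{\mu,\mu'\}$ has mass at least $1-\delta$. Lemma A.3, applied to each prior, gives

$$\sum_{j:\nu(j)>0}\nu(j)\mathbb E_jS_j\le\Delta:=4\Gamma J(\chi).$$

By Markov's inequality, $P_{\mu'}(S>\sqrt\Delta)\le2\sqrt\delta+\delta+\sqrt\Delta$. Lemma A.2(d) and the definition of $G$ now bound $\mathrm{TV}(Q,Q')$. Exchanging the roles of the priors, we conclude that

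$$\omega(\delta)\le G\big(3\sqrt\delta+\sqrt\Delta\big)+3\Delta^{1/4}.\tag{8}$$

Lemma A.1(d) shows that $\Delta\to0$ as $\delta\to0$. ∎

### A.4 Proof of Corollary 3.3

For $X\in[0,1]$ and $x>0$, we have $X\le x+\mathbf 1\{X>x\}$. Hence

$$\mathbb E_\mu X\le\mathcal R_\mu(X)\le x+G(\mathbb E_\mu X/x).$$

The first inequality gives $\bar v_\gamma\le v_\gamma$. Apply the second to the truncated costs of a Bayes-optimal policy, with $x=\sqrt{\bar v_\gamma}$. If $\bar v_\gamma=0$, use $Q\ll P_\mu$ instead.

For the converse, take the event $E$ of Theorem 3.2(ii) with accuracy $\epsilon/2$, and offer two initial actions. The first costs $1-\epsilon$ at every stage. The second runs the experiment for free, and then costs $\mathbf 1_E$ at every stage. The second has expected normalized cost at most $\epsilon$ under every hypothesis. Its nested value is $\gamma^T\mathcal R_\mu(\mathbf 1_E)$, which exceeds $1-\epsilon$ for $\gamma$ near 1.

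For convex $\rho$, the normalized recursion uses the map $Z\mapsto(1-\gamma)\rho(Z/(1-\gamma))$. This map lies between the expectation and $\rho^\infty$, which proves the bounds. It is also nonexpansive and converges to $\rho^\infty$ as $\gamma\uparrow1$. So the value of the second action converges to the nested $\rho^\infty$-risk of $E$, which proves the converse. ∎

### A.5 Proof of Theorem 3.4

Since $q_t\le\lambda\mu_t$, we have $W_{t+1}\le\lambda W_t$. Thus (7) holds with $M=\lambda$ and without its last term. Take

$$n=\Big\lfloor\frac{\ln(1/p)}{2\ln(\lambda M_0)}\Big\rfloor,\qquad\beta=\frac{p_*}{2\ln(\lambda M_0)}.$$

Then $G(p)\le\sqrt p+e^{p_*}p^\beta\le3p^\beta$. In (8), $\Delta=O(\sqrt\delta\ln(e/\delta))$, which gives the bound on $\omega$. The bound on $v_\gamma$ follows from $\mathcal R_\mu(X)\le\int_0^1G(P_\mu(X>x))\,dx$ and Jensen's inequality.

(a) Use (6) with $\delta=1/(2K\lambda)$ and $J(\psi)=O(\ln(e\lambda))$.

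(b) Here $c\mu_t\le q_t\le\lambda\mu_t$. Bayes' rule gives

$$\Big|\frac{f_{t,q_t}(\xi_t)}{f_{t,\mu_t}(\xi_t)}-1\Big|=\Big|\sum_{i:\mu_t(i)>0}\frac{q_t(i)}{\mu_t(i)}\big(\mu_{t+1}(i)-\mu_t(i)\big)\Big|\le\lambda\,\mathrm{TV}(\mu_{t+1},\mu_t).$$

Using $\mathrm{KL}\le\chi^2$, the bound $f_{t,q_t}\ge cf_{t,\mu_t}$, and Pinsker's inequality, we get

$$\mathrm{KL}(P_\mu\|Q)\le\frac{\lambda^2}{2c}\,\mathbb E_\mu\sum_t\mathrm{KL}(\mu_{t+1}\|\mu_t)\le\frac{\lambda^2\ln K}{2c}.$$

The last step holds because the expected sum is the expected decrease in entropy. Since $P_\mu(W^*\le2)\ge1/2$, Lemma A.2(c) allows $M_0=2$ and $p_*=K^{-\lambda^2/c}/4$.

(c) Choose $0<x<\alpha$ with $(1-x)^{K-1}<p$. Let $\mu(i)=x(1-x)^{i-1}$ for $i<K$, and $\mu(K)=(1-x)^{K-1}$. For a large integer $m$, let an alarm ring with probability $m^{-2i}$ at each stage under $i<K$, and never under $K$. Let $E$ be the event of no alarm before time $m^{2K-1}$. Then $P_\mu(E)\to\mu(K)<p$ as $m\to\infty$.

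Consider the time windows $[m^{2i-1},m^{2i+1})$ for $1\le i<K$, extending the first back to time zero. In window $i$, given no alarm, the set $\{1,\dots,i\}$ has posterior mass at most $x+o(1)<\alpha$. The selection can give this set weight zero, leaving an alarm probability of at most $1/m$ in the window. Hence $Q(E)\ge1-K/m$. ∎

### A.6 Proof of Proposition 3.5

Let $\Phi(y)=\sup\{x\ge1:\phi(x)\le y\}$. Choose $u_0\in(0,1)$ with $\phi\le r/2$ on $[1-u_0,1]$. For $0<p\le u_0$,

$$\min\{u_0,\,p\,\Phi(r/(2p))\}\le\psi(p)\le p\,\Phi(r/p).$$

The upper bound is Jensen's inequality on the event $A$ of probability $p$. For the lower bound, let $u$ be the left side, and use the density $u/p$ on $A$ and $(1-u)/(1-p)$ off $A$. Under (D), $\psi(p)<u_0$ for small $p$, so the minimum is then attained by its second term. The claim follows because, for every $c>0$,

$$\int_0^1\Phi(c/p)\,dp=1+\int_1^\infty\min\{1,c/\phi(x)\}\,dx.\qquad∎$$

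### A.7 Proof of Theorem 3.6

Fix a policy and a horizon. Let $X$ be the normalized cost, and let $\hat X$ omit the costs incurred after reaching $\bot$. Let $\hat{\mathcal R}$ denote nested risk computed with the node beliefs.

The node belief differs from exact updating by at most $n$ roundings and $K$ deletions of small entries. Each rounding moves it by at most $b-1$ in total variation, and each deletion by at most $K\delta$. At any history, moving the belief by $d$ changes the exact continuation value by at most $\omega(d)$. The one-step risk maps are nonexpansive, so backward induction on the history gives

$$|\hat{\mathcal R}(\hat X)-\mathcal R_\mu(\hat X)|\le n\,\omega(b-1)+K\omega(K\delta).$$

Let $E$ be the event of reaching $\bot$. Since $|X-\hat X|\le\mathbf 1_E$,

$$|\mathcal R_\mu(X)-\mathcal R_\mu(\hat X)|\le G(P_\mu(E)).$$

To bound $P_\mu(E)$, work under $P_j$ with $\mu(j)>0$. Up to the deletion of $j$, ratios of positive node weights agree with the true posterior odds within a factor $b^n\le2$. Deleting $j$ therefore requires $\mu_t(j)<2\delta$. Since $1/\mu_t(j)$ is a supermartingale, this has probability at most $2\delta/\mu(j)$.

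If $j$ is not deleted, $E$ requires $n$ informative steps. At each of them, some $i$ has $H(f_{t,i},f_{t,j})\ge h$ and $\mu_t(i)/\mu_t(j)\ge\delta/2$. By (3), the expected number of such steps is at most

$$h^{-1}\sqrt{2/\delta}\,\sum_i\sqrt{\mu(i)/\mu(j)}.$$

Averaging over $j\sim\mu$ and using $(\sum_i\sqrt{\mu(i)})^2\le K$ gives

$$P_\mu(E)\le2K\delta+\frac{K\sqrt{2/\delta}}{nh}.$$

Let the horizon tend to infinity. For every policy, the true and approximate values differ by at most (2). Since $\hat\pi$ is optimal for the finite problem, the stated inequalities follow.

To make (2) small, choose $\delta$, then $n$, then $b$. There are at most $1+n(2+\log_b(1/\delta))^K$ nodes. With the moduli of Theorem 3.4, each of $1/\delta$, $n$ and $1/(b-1)$ can be polynomial in $1/(\epsilon h)$. ∎

### A.8 Proof of Theorem 3.7

**(i)** For CVaR, the bounds (7) and (8) are explicit. So rational parameters attaining any given accuracy in Theorem 3.6 can be computed. The resulting problem is a finite turn-based game in which the opponent chooses a vertex of the rational polytope $\mathcal U(\hat\mu_z)$.

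Its value is a min–max over finitely many pairs of pure stationary strategies. Each pair gives a bounded rational function of $\gamma$, with a computable limit at 1. Thus $\hat v_\gamma$ has a computable limit. The approximation is uniform in $\gamma$, so the limit of $v_\gamma$ exists and is computable to any accuracy.

**(ii)** We reduce from the halting problem for two-counter machines started with zero counters, which is undecidable (Minsky 1967). An instruction increments a counter, halts, or tests a counter and decrements it if it is positive.

*Encoding.* Put $m=\lfloor1/\alpha\rfloor+1$, so that $K\ge m+2$. Choose rational $\kappa,w\in(0,1)$ and a positive integer $d$ with

$$1+w\le\alpha m(1-\kappa),\qquad\zeta:=(1-\kappa)^d\le\epsilon(1-\alpha)/2.$$

Use $m$ heavy hypotheses $1,\dots,m$ and two light hypotheses $\ell_1,\ell_2$. Any others have prior mass zero and are ignored below. Counter values $(n_1,n_2)$ are encoded by the belief with unnormalized weight 1 on each heavy hypothesis and $w\zeta^{2n_k}$ on $\ell_k$. The prior encodes $(0,0)$.

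The finite state stores the current instruction and the position within it. There are two absorbing states, Good and Bad. The cost is 0 in Good and 1 everywhere else. Halting leads to Good.

A *probe of $i$ at rate $u$* emits 1 with probability $u$ if $\theta=i$, and never otherwise. Emitting 1 leads to Good. Silence multiplies the weight of $i$ by $1-u$. The instructions are implemented as follows.

- To increment counter $k$, probe $\ell_k$ at rate $\kappa$, $2d$ times.
- To decrement it, perform $2d$ rounds, each probing every hypothesis other than $\ell_k$ at rate $\kappa$.
- At a test, the agent claims "zero" or "positive". This is its only effective choice. The claim is audited for $n_0$ rounds. If the process has not been absorbed by then, it follows the claimed branch.

*Audit.* Each round begins with a joint probe. It emits 1 with probability $\kappa$ under $\ell_k$, with probability $u=\kappa w\zeta$ under hypothesis 1, and never otherwise.

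If the joint probe is silent, probe hypothesis 1 at rate $1-(1-\kappa)/(1-u)$, and every hypothesis outside $\{1,\ell_k\}$ at rate $\kappa$. A silent round multiplies all weights by $1-\kappa$, and so restores the belief.

If the joint probe emits 1, only $\ell_k$ and hypothesis 1 remain, with odds $\zeta^{2n_k-1}$. The next observation is a *verdict* that reveals which of them is true. It leads to Good if the claim was "zero" and $\theta=\ell_k$, or if the claim was "positive" and $\theta=1$. Otherwise it leads to Bad.

At the verdict, a true claim leads to Bad with probability at most $\zeta/(1-\alpha)\le\epsilon/2$ under every selection. A false claim leads to Good with probability at most $\zeta\le\epsilon/2$ under $q_t=\mu_t$. Choose $n_0$ with $(1-u/(m+2))^{n_0}\le\epsilon/2$.

*Silencing.* Along a silent run, up to the end of the audit of the first false claim, the weights can be scaled so that the heavy ones lie in $[1-\kappa,1]$ and the light ones are at most $w$. The hypotheses that can trigger a given probe then have total mass at most $(1+w)/(m(1-\kappa))\le\alpha$. So a selection can silence any probe with certainty.

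*Halting machines.* Let the agent make true claims. Under every selection, the process is absorbed within a bounded time, and it reaches Bad with probability at most $\epsilon/2$. Hence $\limsup_{\gamma\uparrow1}v_\gamma\le\epsilon$.

*Non-halting machines.* Fix any policy, and silence all probes while its claims are true. If it never makes a false claim, it pays 1 forever. At its first false claim, use $q_t=\mu_t$ for the joint probes and the verdict, and silence the other probes. Each joint probe emits 1 with probability at least $u/(m+2)$. So the process reaches Bad, and pays 1 at every stage, with probability at least $1-\epsilon$. Hence $v_\gamma\ge1-\epsilon$ for all $\gamma$. ∎
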